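# A Cliff at the Edge of the Breadth-First Search Minimum on Critical Percolation Mazes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ringel and de Bem gave weights with which a deep convolutional network decides reachability in $L\times L$ critical percolation mazes. They argued that rare events in the data keep the gradients around this solution independent of $L$. We prove that this property does not extend to the whole boundary of the zero-error region. We keep their kernels and readout and lower only the bias, using mazes with black starting and ending squares and white padding. For depth at least $L^3$, the normalized test error converges as $L\to\infty$ to a step from $0$ to $1$. The step lies at the bias where the search first stalls in a straight corridor. At finite $L$, failure sets in at distance $\exp(-\Theta(\sqrt{\log L}))$ beyond that bias, and the class-balanced cost has gradients of size at least $\exp(c\sqrt{\log L})$ there. The proof shows that no maze is harder to traverse than a straight corridor, and that the rare straight corridors of a critical maze are enough to break its long connections.

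## 1 Introduction

Networks with tied weights can execute simple algorithms, and maze solving is a standard test of this ability (Bansal et al., 2022). Such networks may fit their training data and still fail on larger or differently structured inputs (Knutson et al., 2024). Networks trained to imitate breadth-first search (BFS) have been seen both to mark vertices too early and to stall (Najafgholizadeh and Afsharchi, 2026). Little has been proved about how such failures set in as the weights move.

Ringel and de Bem (2018) introduced a model in which this can be studied analytically: a one-channel convolutional network that tests reachability in critical site percolation. They found exact weights and examined the effect of scaling them down. Spurious activations, which they called bugs, then appear in rare large black regions. By their asymptotic argument, the error leaves zero through an essential singularity that is independent of the maze size $L$. They expected generic small perturbations to act similarly, and concluded that gradients near the solution do not grow with $L$.

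Here we establish a limit to that conclusion. Their solution lies in a region of weights with zero error, and we leave this region by lowering the bias. Under the conventions of Secs. 2 and 3, and at depth at least $L^3$, we show that: i) the limiting error jumps from $0$ to $1$ at a threshold defined by one straight corridor; ii) at size $L$ the transition is displaced from the threshold by $\exp(-\Theta(\sqrt{\log L}))$; iii) gradients of the class-balanced cost therefore exceed every power of $\log L$. The threshold is at a finite distance from the weights they chose, so our results do not concern their calculation along the scaling direction.

Rare events govern this failure too. At a small distance $\delta$ past the threshold, the search stalls only at a straight corridor crossing an otherwise white box of radius of order $\log(1/\delta)$. Such boxes have density $\exp(-\Theta(\log^2\delta))$, which vanishes faster than any power of $\delta$. Their rarity does not smooth the limiting error, because blocking them makes a critical maze subcritical.

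Several earlier ideas enter our analysis. Bifurcations are known to create steep walls in the cost of recurrent networks (Doya, 1992; Pascanu et al., 2013). Our question is whether a wall survives averaging over the data. Stalling is an instance of propagation failure in discrete bistable media, studied with comparison arguments on chains (Keener, 1987) and recently on periodic trees (Hupkes et al., 2026). Our percolation estimate follows the method of Aizenman and Grimmett (1991), with the octagonal rerouting of Balister, Bollobás and Riordan (2014). The main new step is a quantitative comparison between an arbitrary maze and the straight corridor.

Secs. 2 and 3 fix the data and the network. Sec. 4 defines the threshold and states the main theorem. Sec. 5 derives the theorem from a short-scale and a long-scale analysis and gives its consequences. The three longer proofs are in the Appendix.

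## 2 Maze-testing and its statistics

Cells are points of $\mathbb Z^2$, and paths use horizontal and vertical steps. Distances between cells are in the $\ell^\infty$ norm, and $\Lambda_r(z)$ is the box of radius $r$ around $z$.

A sample is an $L\times L$ array, $L\ge16$, with two distinguished $2\times2$ squares. The ending square $E$ is at the center. The starting square $S$ is uniform among the squares disjoint from $E$. Both are black. Every other cell of the array is independently black with the critical probability $\rho_c$ of site percolation, and all cells outside the array are white. Black endpoints and white padding are our conventions, on points that Ringel and de Bem leave unspecified.

We write $I(x)=1$ for black cells and $I(x)=0$ for white ones. A sample is *Solvable* if a black path joins $S$ to $E$. The normalized test error $err$ is the mislabeling probability divided by $P(\text{Solvable})$.

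We use two classical facts about site percolation on $\mathbb Z^2$.

**(P1)** There is a constant $C$ such that, at every density $p<\rho_c$, the expected size of the black cluster of a given cell is at most $C(\rho_c-p)^{-C}$ (Kesten, 1982, Chapter 8).

**(P2)** At density $\rho_c$ and for each $k\ge1$, the expected number of cells at distance $k$ from $0$ that are joined to $0$ inside $\Lambda_k(0)$ is at least $1/2$. This is the criterion of Hammersley (1957). Each such cell has at most two neighbors outside the box, so a smaller value would give exponential decay of connections at some density above $\rho_c$.

Apply (P2) around a cell of $E$ for $3\le k\le L/2-3$, and place the lower left corner of $S$ at each of the cells counted. This gives

$$\sum_S P(\text{Solvable}\mid S)\ge cL,\qquad\text{and hence}\qquad P(\text{Solvable})\ge c/L. \tag{1}$$

## 3 The network

Fix $\lambda\ge9.727$, the range in which Ringel and de Bem obtain an exact solution. Positive constants $c,C$ depend only on $\lambda$ and may change from line to line. Let $N[x]$ consist of $x$ and its four neighbors, and let $\sigma(s)=(1+e^{-s})^{-1}$. The network starts from $H_0=\mathbf 1_S$ and computes

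$$H_{n+1}=\sigma(s_g[H_n]),\qquad s_g[u](x)=\lambda\sum_{y\in N[x]}u(y)-g-5\lambda(1-I(x)).$$

We call $s_g[u](x)$ the *input* at $x$. The readout assigns probability $\sigma(\lambda(2H_n(q)-1))$ to Solvable, where $q$ is a fixed cell of $E$, and predicts the likelier label.

In their notation, $K_{hot}$ is the cross with entries $\lambda$, the maze weight is $K=5\lambda$, and the bias is $b=-5\lambda-g$. Their solution is $g=\lambda/2$. We vary only $g$.

A value is *Off* if it is at most $v_l=0.021$, and *On* if it is at least $v_h=0.99$. With $\kappa=0.91$, our range of $\lambda$ gives

$$\sigma(-0.395\lambda)\le v_l,\qquad \sigma(0.58\lambda)\ge0.996, \tag{2}$$

$$5\lambda\sigma'(s)\le5\lambda e^{-|s|}\le\kappa\qquad\text{for }|s|\ge0.41\lambda. \tag{3}$$

The input at a white cell never exceeds $-g$.

A layer is increasing in the activations and in $I$, and decreasing in $g$. A function $u:\mathbb Z^2\to[0,1]$ is a *supersolution at $g$* if $u\ge\sigma(s_g[u])$. Its *slack* at $x$ is $\sigma^{-1}(u(x))-s_g[u](x)$. A supersolution that dominates $H_0$ dominates every $H_n$.

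The following lemma is essentially Cases A and B of Ringel and de Bem.

**Lemma 1.** *Let $g\ge\lambda/2$, and let $Z$ be a set of cells that are Off in every $H_n$. Every cell not joined to $S$ by a black path avoiding $Z$ is Off in every $H_n$.*

*Proof.* The claim holds for $n=0$, and we proceed by induction. White cells have input at most $-\lambda/2$. If a black cell outside $Z$ is not so joined, then neither are its neighbors, and its input is at most $5\lambda v_l-\lambda/2=-0.395\lambda$. Apply (2). ∎

With $Z=\emptyset$, the lemma shows that $H_n(q)$ is Off on all unsolvable samples. For $g\ge\lambda/2$, therefore, $err$ is the probability of rejecting a sample given that it is solvable.

## 4 The edge of the breadth-first search minimum

The *straight corridor* is the infinite maze whose black cells form the horizontal axis. A *barrier at $g$* is a supersolution $U$ for this maze that is On along the negative half-axis and has $U(0,0)<1/2$. A barrier at $g$ is also a barrier at every larger value. Define

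$$g_*=\inf\{g:\text{ a barrier at }g\text{ exists}\}.$$

**Theorem 2.** *In the setting of Secs. 2 and 3, $\lambda+1\le g_*\le1.35\lambda$. For $g\ge\lambda/2$ and $0<\delta\le1/4$, the following hold.*

*(a) If $g\le g_*-\delta$ and $n\ge CL^2/\delta$, then $H_n(q)$ is On for every solvable sample. In particular, $err=0$.*

*(b) If $g\le g_*+\delta$ and $n\ge CL^2/\delta$, then*
$$err\le P(H_n(q)\text{ is not On}\mid\text{Solvable})\le CL^3e^{-c\log^2\delta}.$$

*(c) If $g\ge g_*+\delta$, then at every depth $n$,*
$$1-err\le P(H_n(q)\text{ is not Off}\mid\text{Solvable})\le L^{-1}e^{C\log^2\delta}.$$

We verify the bounds on $g_*$ now, and prove (a)–(c) in Sec. 5.

At $g=1.35\lambda$, take $U=1$ on the negative half-axis, $U=0.1$ at the origin, and $U=0.001$ elsewhere. The input at the origin is $-0.247\lambda$, and the cells of value $0.001$ have input below $-\lambda$. Thus $U$ is a barrier.

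If $g\le\lambda+1$, a barrier would satisfy $U(-1,0)\ge1-e^{1-0.98\lambda}$. Its input at the origin would then be at least $\lambda U(0,0)-1.002$. This forces first $U(0,0)>1/4$ and then $U(0,0)>1/2$, a contradiction.

We also need two properties of barriers.

**Lemma 3.** *Let $U$ be a barrier at $g\in[\lambda,1.4\lambda]$.*

*(i) There is a barrier $w\le U$ that equals $U$ at the origin and satisfies $w=\sigma(s_g[w])$ elsewhere. Its inputs are at least $0.58\lambda$ on the negative half-axis, and at most $-0.416\lambda$ at all remaining cells other than the origin.*

*(ii) If $U$ has slack at least $\tau\in[0,1]$ at the origin, then $g\ge g_*+\tau/400$.*

*Proof.* (i) Freeze the origin at $U(0,0)$. Iterate the layer starting from $v_h$ on the negative half-axis and $0$ elsewhere. Inputs on that half-axis are at least $2\lambda v_h-g\ge0.58\lambda$, so the iterates increase. They stay below $U$. By induction the remaining cells stay Off, since the black ones among them have input at most $\lambda(1/2+4v_l)-g\le-0.416\lambda$. Let $w$ be the limit.

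(ii) Put $t=\tau/(100\lambda)$. Replace $w$ by $\min(1,w+t)$ away from the origin, and lower $g$ by $\lambda t/4=\tau/400$. Each input rises by at most $5.25\lambda t\le\min(\tau,0.006\lambda)$. The slack absorbs this at the origin. Elsewhere (3) applies, and the output rises by at most $1.05\kappa t\le t$. We have constructed a barrier at $g-\tau/400$. ∎

## 5 Cost function landscape near the edge

The analysis has two scales. We first identify the local patterns at which the search stalls, and then measure their effect on long connections.

### 5.1 The emergence of stalls

Call a cell $z$ an *$r$-neck* if the black cells of $\Lambda_r(z)$ all lie in the row of $z$, or all lie in its column. For $r\ge1$, such a box cannot meet a black $2\times2$ square.

Near $g_*$, necks of logarithmic radius are both necessary and sufficient for a stall. The precise statements are proved in Appendices A and B.

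**Proposition 4.** *Let $g\in[\lambda,1.4\lambda]$. Suppose that a solvable sample has a supersolution at $g$ that is On throughout $S$ but is not On at $q$. Then $g\ge g_*$. Moreover, there is a black cell $z$ such that, for every integer $r\ge1$, either $z$ is an $r$-neck or $g\ge g_*+e^{-Cr}$.*

**Proposition 5.** *For $0<\delta\le1/4$ there is an integer $r$ with $4\le r\le C\log(1/\delta)$ such that, when $g\ge g_*+\delta$, every $r$-neck of every sample is Off in every $H_n$.*

### 5.2 Effects of stalls on the test error

The expected cluster size at $\rho_c$ is infinite. The following bound, proved in Appendix C, quantifies the effect of blocking the necks.

**Proposition 6.** *Let $r\ge4$. In critical site percolation on $\mathbb Z^2$, simultaneously delete all $r$-necks. The expected size of the remaining black cluster of a given cell is at most $e^{Cr^2}$.*

**Proof of Theorem 2(a) and (b).** By monotonicity, it suffices to take $g=g_*-\delta$ in (a) and $g=g_*+\delta$ in (b).

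Run the layer from $u_0=v_h\mathbf 1_S$. The inputs on $S$ are at least $3\lambda v_h-g>0.58\lambda$, so the iterates $u_t$ increase. Also $u_t\le H_n$ for $t\le n$.

Let $d_t=\sup_x(u_{t+1}(x)-u_t(x))$. The increments at black cells, summed over all cells and times, total at most $L^2$. By (3), the increment at a white cell at time $t\ge1$ is at most $\kappa d_{t-1}$. Hence

$$\sum_{t<n}d_t\le\frac{L^2+1}{1-\kappa}.$$

If $n\ge CL^2/\delta$, some $t<n$ has $5\lambda d_t\le\delta/2$. Then $s_{g+\delta/2}[u_{t+1}]\le s_g[u_t]$. So $u_{t+1}$ is a supersolution at $g+\delta/2\in[\lambda,1.4\lambda]$, is On throughout $S$, and lies below $H_n$.

Suppose the sample is solvable and $H_n(q)$ is not On. In case (a), Proposition 4 gives $g_*-\delta/2\ge g_*$, which is false.

In case (b) we may assume that $\delta$ is small, by enlarging $C$. Proposition 4 then gives a black $r$-neck with $r=\lceil c\log(1/\delta)\rceil$. Its box misses $S$, so $r<L$. The neck therefore forces at least $r^2$ specified cells of the array to be white. A union bound over its position and orientation gives probability at most $2L^2(1-\rho_c)^{r^2}$. Dividing by (1) proves (b). ∎

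**Proof of Theorem 2(c).** Take $r$ from Proposition 5. If $H_n(q)$ is not Off, Lemma 1 provides a black path from $S$ to $q$ that avoids all $r$-necks.

Generate the sample from a critical configuration $\omega$ on $\mathbb Z^2$ by blackening $S\cup E$ and whitening the exterior of the array. At distance more than $r$ from $S\cup E$, black cells of the sample are black in $\omega$, and necks of $\omega$ are necks of the sample.

Apart from $O(r^2)$ positions of $S$ near $E$, a piece of our path thus survives in $\omega$ with its necks deleted. This piece joins a cell at distance $r+1$ from $S$ to a cell at distance $r+1$ from $E$. There are $O(r)$ cells of the second kind, and any cell is of the first kind for $O(r)$ positions of $S$. Proposition 6 gives

$$\sum_SP(H_n(q)\text{ is not Off}\mid S)\le Cr^2\left(1+e^{Cr^2}\right).$$

Divide by (1) and use $r\le C\log(1/\delta)$. ∎

### 5.3 Gradients, other directions, and generalization

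Let $\mathcal L(g)$ be the expected negative log-likelihood on the class-balanced dataset, in which each label has weight $1/2$.

**Corollary 7.** *There are constants $0<c_1<C_1$ such that, for large $L$ and any depth $n\ge L^3$,*

$$
\begin{aligned}
err&\le 1/L &&\text{for }\ \lambda/2\le g\le g_*+e^{-C_1\sqrt{\log L}},\\
err&\ge 1-L^{-1/2} &&\text{for }\ g\ge g_*+e^{-c_1\sqrt{\log L}}.
\end{aligned}
$$

*At some $g$ between these two ranges, $\mathcal L'(g)\ge e^{c_1\sqrt{\log L}}$.*

*Proof.* The error bounds follow by substitution in Theorem 2(b) and (c).

Each sample costs at most $\log(1+e^\lambda)$. It costs less than $10^{-3}$ if $H_n(q)$ is correctly On or correctly Off. A solvable sample with $H_n(q)$ Off costs at least $0.958\lambda$. So for large $L$, the cost is below $1$ at the end of the first range and above $4$ at the start of the second. At finite depth $\mathcal L$ is smooth in $g$, and the mean value theorem finishes the proof. ∎

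**Other directions.** The jump does not depend on exact symmetry or on nonnegative kernels. Keep the readout, and let each layer have its own eleven weights within $\ell^1$ distance $\delta$ of those at $g$. Every input then changes by at most $\delta$. By induction, the new activations lie between those of our networks at $g+\delta$ and $g-\delta$. Thus, for $\delta\le1/4$, every such network around $g_*-2\delta$ has zero error at depth $n\ge CL^2/\delta$, and every such network around $g_*+2\delta$ obeys (c). The jump is seen along an open cone of directions through the threshold.

**Generalization.** Take $N$ training samples of size $L$, and set $\delta=\exp(-C_2\sqrt{\log(NL)})$ with $C_2$ large. By (b), with probability at least $1-1/L$, the network at $g_*+\delta$ labels all of them correctly at any given depth $n\ge CL^2/\delta$. By (c), the same weights have $err\ge1-(L')^{-1/2}$ on mazes of every size $L'\ge(NL)^{C}$, whatever the depth.

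## 6 Conclusions

The zero-error region containing the BFS solution has a boundary point at which the limiting test error is discontinuous. Consequently, no bound on the gradient of the balanced cost that is uniform in $L$ can hold around the whole region at the depths considered here. Rare events delay the failure by $\exp(-\Theta(\sqrt{\log L}))$, and this scale is tight up to the constant in the exponent.

Our constants are far from optimal. The $\sqrt{\log L}$ law comes from very weak coupling through white cells and need not be visible in small simulations. We have not proved an upper bound on the gradients, or that a training algorithm reaches the cliff. It also remains open which architectures with several channels avoid such a discontinuity.

## Appendix A. Comparison with the straight corridor

We prove Proposition 4 by straightening a solution path and turning the given supersolution $u$ into a barrier. The difficulty is that the outside of a bend can receive less input than the side of a straight corridor. We show that the gain on the inside of the bend pays for this loss.

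**The walk.** Take a shortest black path from $S$ to $E$. Prolong it backwards by circling $S$ forever, and forwards by circling $E$ forever. This gives a black walk $(\gamma_i)_{i\in\mathbb Z}$ with $\gamma_{i-1}\ne\gamma_{i+1}$. Number it so that $z=\gamma_0$ is the first cell at which $u$ is not On.

We have $u(z)<1/2$. Indeed, $u(z)\ge\sigma(\lambda(u(z)-0.41))$, and applying this repeatedly would raise a lower bound of $1/2$ to $0.7$, then $0.94$, then $0.99$.

The *side cells* of an index $i$ are the two neighbors of $\gamma_i$ other than $\gamma_{i\pm1}$. Call $i$ *supported* if one of its side cells is black or has a black neighbor other than $\gamma_i$.

*If the walk turns at $t$, then one of $t-1,t,t+1$ is supported.* To see this, let $y=\gamma_{t-1}+\gamma_{t+1}-\gamma_t$. If $y\ne\gamma_{t-2}$, then $y$ is a side cell of $t-1$ with black neighbor $\gamma_{t+1}$. The case $y\ne\gamma_{t+2}$ is symmetric. Otherwise $\gamma_{t-2}=\gamma_{t+2}$, so these four steps form a lap of $S$ or $E$. Some black cell $x$ adjoins a side of that square from outside. Each of the two cells on that side has an outer neighbor equal or adjacent to $x$, and one of the two is among $\gamma_{t-1},\gamma_t,\gamma_{t+1}$. Its index is supported.

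Let $k_i$ be the distance from $i$ to the nearest supported index. It is finite. If $k_i\ge1$, the walk is straight on $[i-k_i+1,\,i+k_i-1]$.

**The straightened walls.** Put

$$m=\sigma(-g),\quad \bar v=\sigma(3\lambda+1-g),\quad \epsilon_0=\sigma(-g-5\lambda),\quad \epsilon=2e^{-g-4\lambda},\quad \mu=5\lambda\epsilon,$$

and let $V_i=\min(u(\gamma_i),\bar v)\in[m,\bar v]$.

Freeze the values $W(i,0)=V_i$, and iterate the white-cell update on $j\ge1$ starting from zero. The iterates increase to a fixed point $W(i,j)$. They remain at most $\epsilon$, because $e^{4\lambda\epsilon}\le2$. Define

$$\Delta_i=\sum_{y\text{ a side cell of }i}u(y)-2W(i,1).$$

Since $\sigma'\le\sigma$, every side cell $y$ of $i$ satisfies

$$u(y)\ge\sigma(\lambda V_i-g-5\lambda)\ge W(i,1)-\epsilon\mu. \tag{4}$$

Now suppose that the walk is straight on $[i-d,i+d]$, with $d\ge1$. Identify the half-plane on either side of this segment with $j\ge1$, and let $D=\max(W-u,0)$. Then $D=0$ on the segment. For $j\ge1$ we have $D\le\epsilon$ and, again because $\sigma'\le\sigma$, $D(x)\le\mu\max_{N[x]}D$. Induction on shrinking vertical strips gives

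$$D(i',j)\le\epsilon\mu^{d+1-|i'-i|}\qquad(j\ge1,\ |i'-i|\le d+1). \tag{5}$$

Using (4) when $k_i=1$ and (5) when $k_i\ge2$, we obtain

$$\Delta_i\ge-2\epsilon\mu^{k_i}\qquad(k_i\ge1). \tag{6}$$

If $i$ is supported, one side cell receives at least $\lambda m$ more input than (4) counts. Since $\sigma'\ge\epsilon_0/2$ on $[-g-5\lambda,0]$,

$$\Delta_i\ge\tfrac12\lambda m\epsilon_0-2\epsilon\mu\ge G:=\tfrac13\lambda e^{-2g-5\lambda}\qquad(k_i=0). \tag{7}$$

Here we used $m\epsilon_0\ge0.99e^{-2g-5\lambda}$ and $\epsilon\mu=20\lambda e^{-2g-8\lambda}$.

**Redistributing the gain.** The derivative of $\sigma^{-1}$ on $[m/2,\bar v]$ is at most $M=3e^{3\lambda-g}$. Set

$$\theta=\frac{\lambda}{3M}=\frac{\lambda}{9}e^{g-3\lambda},\qquad \eta=\frac{\lambda G}{2M}=\frac{\lambda^2}{18}e^{-g-8\lambda},\qquad \eta_i=\eta\theta^{k_i}.$$

For $g\in[\lambda,1.4\lambda]$, these formulas give

$$\mu\le\theta<1,\qquad 6\epsilon\mu\le\eta\le m/2,\qquad M\eta\le1/2.$$

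In particular, $6\epsilon\mu\le\eta$ amounts to $2160e^{-g}\le\lambda$.

On the straight corridor, define $U(i,0)=V_i-\eta_i$, and $U(i,j)=W(i,|j|)$ for $j\ne0$. The supersolution inequality holds off the axis, because the axis values have only been lowered.

If $V_i=\bar v$, the slack at $(i,0)$ is at least $1-M\eta-2\lambda\epsilon>0$. Otherwise $V_i=u(\gamma_i)$, and the supersolution inequality for $u$ shows that the slack is at least

$$\lambda\Delta_i+\lambda(\eta_{i-1}+\eta_{i+1})-M\eta_i. \tag{8}$$

When $k_i=0$, this is at least $M\eta$ by (7). When $k_i\ge1$, a neighboring index is closer to a supported one, so the middle term is at least $\lambda\eta_i/\theta=3M\eta_i$. By (6), the first term is at least $-\lambda\eta\theta^{k_i-1}/3=-M\eta_i$. In both cases (8) is at least $M\eta_i$.

For $i<0$, both $\gamma_i$ and $\gamma_{i-1}$ are On. Hence $V_i\ge0.996$ by (2), and $U(i,0)$ is On. Also $U(0,0)<1/2$. Thus $U$ is a barrier and $g\ge g_*$. The slack of $U$ at the origin is at least $M\eta\theta^{k_0}$. If $k_0\ge1$, it is also at least $\lambda\Delta_0$.

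**Slack when $z$ is not an $r$-neck.** By Lemma 3(ii), it remains to show that the slack is then at least $e^{-Cr}$. Let

$$h_r=\frac m2\left(\frac{\lambda\epsilon_0}{4}\right)^{2r},\qquad \zeta=\epsilon\mu^{(A-1)r}.$$

Choose the integer $A\ge2$, depending only on $\lambda$, so that $8\zeta\le h_r$ for all $r\ge1$ and all $g$ in our range. If $k_0\le Ar$, the bound $M\eta\theta^{k_0}$ suffices.

Otherwise the walk is straight on $[-Ar,Ar]$, and $\Lambda_r(z)$ contains a black cell $x$ off that line. By (5), $u-W\ge-\zeta$ throughout the strip $|i|\le r+1$, on both sides of the line. At $x$ we have $u-W\ge m-\epsilon\ge m/2$.

Consider an off-line cell of $\Lambda_r(z)$ with a neighbor at which $u-W\ge h$, where $8\zeta\le h\le1$. Its input under $u$ exceeds its input under $W$ by at least $\lambda(h-4\zeta)\ge\lambda h/2$. So $u-W\ge\lambda\epsilon_0h/4$ at this cell.

Follow an off-line path of at most $2r$ steps in the box from $x$ to a side cell of $0$. There $u-W\ge h_r$. Hence $\Delta_0\ge h_r-\zeta\ge e^{-Cr}$, as required. ∎

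## Appendix B. A supersolution inside a neck

We prove Proposition 5 by placing two barriers so that they face each other.

Let $w$ be a barrier at $g'=g_*+\delta/2$ as in Lemma 3(i). Let $\ell\ge2$ be the least integer with $5\lambda\kappa^{\ell-1}\le\delta/2$, and put $r=2\ell$. By symmetry, we may take the neck to be horizontal and centered at the origin.

Put $D(i,j)=|w(i+1,j)-w(i-1,j)|$. For $i\ge2$, the two cells have the same color and inputs at most $-0.416\lambda$. So (3) gives $D(i,j)\le\kappa\max_{N[(i,j)]}D$, and therefore $D(\ell,j)\le\kappa^{\ell-1}$.

Define $U(i,j)=w(\ell-|i|,j)$. In the straight corridor at $g'$, its input equals the corresponding input of $w$ except in column $0$, where the excess is at most $\lambda\kappa^{\ell-1}$.

Let $J=\{(i,0):|i|\le\ell\}$. Set $\phi=0$ on $J$ and $\phi(x)=\min(1,\kappa^{2\ell+1-\|x\|_\infty})$ elsewhere. We claim that $\widehat U=\min(1,U+\phi)$ is a supersolution for the sample at every $g\ge g_*+\delta$.

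Outside $\Lambda_r(0)$ it equals $1$, so there is nothing to check. Inside, it suffices by monotonicity to check the straight corridor.

On $J$, the reflection and $\phi$ together add at most $\lambda\kappa^{\ell-1}+4\lambda\kappa^\ell\le\delta/2$ to the input. The increase from $g'$ to $g$ cancels this.

At any other cell $x$ of the box, let $s$ be the corresponding input of $w$, so that $\sigma(s)=U(x)$. The new input is at most $s+5\lambda\phi(x)/\kappa$. On the axis, $s\ge0.58\lambda$. Off the axis, both $s$ and the new input are at most $-\lambda$. In either case (3) bounds the output by $U(x)+\phi(x)$. This proves the claim.

The square $S$ misses the box, so $H_0\le\widehat U$. Hence $H_n(0,0)\le w(\ell,0)\le v_l$ for every $n$. ∎

## Appendix C. Critical percolation with the necks removed

We prove Proposition 6 by the Aizenman–Grimmett method, tracking the dependence on $r$.

Fix cells $x,y$ and work on a large torus. Color each cell black with probability $p$, and independently mark it with probability $t$. A cell is *open* if it is black and is not a marked $r$-neck. Let $f(p,t)$ be the probability that an open path joins $x$ to $y$.

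Blackening a cell can only destroy necks, so this event is increasing in the colors and decreasing in the marks. A color or mark is *pivotal* if changing it changes whether the event holds. By Russo's formula, $\partial_pf$ and $-\partial_tf$ are the expected numbers of pivotal colors and pivotal marks. We will show that, with $B=e^{Cr^2}\ge1/\rho_c$,

$$\partial_pf\le B(f-\partial_tf)\qquad\text{for }\rho_c/2\le p\le\rho_c,\quad 0\le t\le1/2. \tag{9}$$

Any color is pivotal with probability at most $f/p$. This accounts for the $O(r^2)$ cells within distance $12r$ of $x$ or $y$. Take any other cell as the origin, and suppose its color is pivotal. We modify $\Lambda_{11r}(0)$ to produce a pivotal mark there.

**Removing marks.** Whiten the origin, and erase the marks in $\Lambda_{11r}(0)$ one at a time. If a connection appears, the last mark erased is pivotal, and we stop.

Otherwise the color of the origin is still pivotal. Recoloring a cell of the octagon

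$$T=\{(i,j):|i|,|j|\le10r,\ |i|+|j|\le15r\}$$

now has no effect on whether other cells are open. The cells $x$ and $y$ lie in different open clusters, both of which reach a neighbor of the origin. Follow an open path from each until it first meets $T$, at $a$ and $\bar a$ respectively. These cells are distinct and not adjacent.

**Rerouting.** The use of an octagon here is due to Balister, Bollobás and Riordan (2014). Call a cell of $T$ *interior* if all its neighbors are in $T$. By symmetry, assume $a=(a_1,a_2)$ with $a_1\ge a_2\ge0$. If $\bar a=a+(1,-1)$, exchange the roles of the two paths. Set $a'=a-(0,1)$ if $\bar a=a+(-1,1)$, and $a'=a$ otherwise.

Let $j_0\le7.5r$ be the row of $a'$, and let $z=(0,j_0)$. Consider the interior of $T$ with the box $\Lambda_r(z)$ and the strip $\{i\ge0,\ |j-j_0|\le1\}$ removed. This is an octagon with a single slit cut in from the east. It is connected and contains $(-r-1,j_0)$.

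It also contains a neighbor of $\bar a$. If $\bar a$ is in the top or bottom row, take its inward vertical neighbor. If $\bar a$ is at the west end of another row, take its east neighbor. If $\bar a$ is at the east end, our choice of $a'$ ensures that its row differs from $j_0$ by at least $2$, and we take its west neighbor.

Now whiten all of $T$ except for the following cells, which we make black:

- the cell $a$ and the horizontal segment from $a'$ to $(-r,j_0)$;
- the cell $\bar a$ and a path from it to $(-r-1,j_0)$ through the slit octagon.

This connects $x$ to $y$, and $z$ is an $r$-neck. Marking $z$ splits the open cells of $T$ into two nonadjacent parts, one containing $a$ and the other $\bar a$.

Only $a$, $a'$ and $\bar a$ can have neighbors outside $T$. The open outer neighbors of $a$ and $\bar a$ belong to the former clusters of $x$ and $y$ respectively. If $a'\ne a$, then $a'$ is interior unless $a=(10r,5r)$. In that case the path from $x$ entered $a$ from $a+(1,0)$, because the other outer neighbor $a+(0,1)$ is adjacent to $\bar a$. The only outer neighbor of $a'$ is adjacent to $a+(1,0)$, so if it is open, it too belongs to the former cluster of $x$.

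Marking $z$ therefore separates $x$ from $y$, and the mark at $z$ is pivotal.

**Counting.** The modification affects $O(r^2)$ cells and adds no marks. For the parameters in (9), it lowers the probability of a configuration by a factor of at most $e^{Cr^2}$. Each resulting configuration has at most $e^{Cr^2}$ preimages, and each pivotal mark is used by $O(r^2)$ choices of origin. Summing proves (9).

**Integration.** Along the line $p=\rho_c-(1/2-t)/B$, inequality (9) gives $df/dt\le f$. Thus

$$f(\rho_c,1)\le f(\rho_c,1/2)\le2f\!\left(\rho_c-\tfrac1{2B},0\right).$$

Let the torus grow. Whether a given finite path is open is a local event, so the connection probability in $\mathbb Z^2$ with all necks deleted is at most the limit inferior of the left side. The right side converges to twice the ordinary connection probability at density $\rho_c-1/(2B)$, since subcritical clusters are almost surely finite. Summing over $y$ and applying (P1) bounds the expected cluster size by $C(2B)^C\le e^{Cr^2}$. ∎
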